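\documentclass[11pt, a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage[breaklinks]{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Random Hegselmann-Krause opinions form a ring]{Random Hegselmann-Krause opinions on a circle form a ring for almost every perimeter between 2.7 and 4}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We run the Hegselmann-Krause dynamics, with confidence bound $1$, from $n$ independent uniform opinions on a circle of perimeter $p$. For almost every $p\in(p_*,4)\cup(2p_*,6)$, where $p_*=2.695\ldots$, we prove that with probability tending to one the opinions stay connected all the way round the circle for ever, and more than $96\%$ of the agents gather in $k(p)\ge4$ interacting groups. The number $k(p)$ solves a problem of Diophantine approximation and is unbounded near $p=3$. We also solve the dynamics exactly when $n$ is odd, $2<p\le 2n/(n-1)$ and all agents initially see one another.
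\end{abstract}

\maketitle

\section{Introduction}\label{sect:intro}

In the Hegselmann-Krause model \cite{HK} (the HK-model), $n$ agents hold opinions which they revise simultaneously in discrete time. Two agents \emph{see} each other if their opinions are at distance at most $1$, and every agent moves to the average of the opinions he sees, his own included. On the real line the process always freezes, and the resulting \emph{clusters} of agents in agreement are more than $1$ apart.

Hegarty, Martinsson and Wedin \cite{HMW} studied the model on a circle $\mathcal{C}_p$ of perimeter $p>2$. There the rule reads
\begin{equation}\label{eq:update}
x_{t+1}(i)=x_t(i)+\frac{1}{|\mathcal{N}_t(i)|}\sum_{i'\in\mathcal{N}_t(i)}d_t(i,i'),
\end{equation}
where $\mathcal{N}_t(i)$ is the set of agents seen by $i$ and $d_t(i,i')\in[-1,1]$ is the signed distance from $i$ to $i'$. They proved that every trajectory converges (see also \cite{CFN}). They also exhibited limits of a kind that is impossible on the line, in which agents go on seeing each other without ever agreeing.

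\begin{definition}
A configuration on $\mathcal{C}_p$ is a \emph{ring} if its agents divide the circle into arcs of length at most $1$.
\end{definition}

An empty arc of length greater than $1$ never shrinks, because the agents at its ends can only move away from it. Once there is such an arc, the dynamics are those of the line. So the circle has a lasting effect only on trajectories which remain rings for ever. The examples in \cite{HMW} are built by hand, and we ask whether such trajectories arise by themselves:

\medskip
\emph{If the initial opinions are independent and uniform, can the ring survive?}
\medskip

What is known about random opinions suggests that it cannot. The rigorous results that we know of concern an interval, where Wedin \cite{W} proved, with computer assistance, that consensus is reached with high probability for lengths at most $5.2$ or close to $6$. In that setting the ends of the interval drive the process. On the circle the uniform density is a fixed point, so the outcome is decided by sampling noise, amplified over a number of steps which grows with $n$.

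Garnier, Papanicolaou and Yang \cite{GPY} and Wang, Li, E and Chazelle \cite{WLEC} treated this situation, for the continuous-time model, by linearising about the uniform density. They predict isolated clusters about $2.29$ apart. Waves shorter than the confidence bound are discarded in \cite{WLEC}, on the grounds that they cannot contribute to the final profile. In \cite{GPY} it is observed that the clusters they produce would interact and might merge.

We show that, for the rule (\ref{eq:update}) and a substantial range of perimeters, it is exactly these short waves which decide the outcome. In the linear approximation, one update multiplies a density wave with $m$ crests by
\begin{equation}\label{eq:lambda}
\lambda_m=1-\cos\omega_m+\frac{\sin\omega_m}{\omega_m},\qquad \omega_m=\frac{2\pi m}{p}.
\end{equation}
Let $p_*=2.6953\ldots$ be the solution of $\tan(\pi/p)=2\pi/p$ with $p>2$, and put
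\[
\mathcal{P}=(p_*,\,4)\cup(2p_*,\,6).
\]
Apart from endpoints, these are the perimeters $p>2$ for which no wave of length greater than $2$ has $\lambda_m>2$.

\begin{definition}
A perimeter $p$ is \emph{resonant} if $\sup_{m\ge1}\lambda_m$ exceeds $2$ and is attained at exactly one $m$, which we then denote by $k(p)$.
\end{definition}

\begin{theorem}\label{thm:ring}
\begin{enumerate}[(i)]
\item The resonant perimeters in $\mathcal{P}$ form an open subset of full measure. On this subset $k(p)$ is locally constant and at least $4$, and $k(p)\to\infty$ as $p\to3$.
\item Fix a resonant $p\in\mathcal{P}$ and put $k=k(p)$ and $\delta=p/(18k)$, so that $\delta<0.04$. Start (\ref{eq:update}) from $n$ independent uniform points of $\mathcal{C}_p$. With probability tending to $1$ as $n\to\infty$, the configuration is a ring at all times and in the limit. Moreover, there are disjoint sets $V_i$, $i\in\Z/k\Z$, of at least $(1-\delta)n/k$ agents each, such that for all $t\ge\frac12\log_2n$ and in the limit:
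\begin{enumerate}[(a)]
\item each $V_i$ lies in an arc of length $2\delta p/k$;
\item the $V_i$ follow one another round the circle, and agents in consecutive sets are between $p/(2k)$ and $1$ apart;
\item an agent of $V_i$ sees an agent of $V_{i'}$ if and only if the cyclic distance from $i$ to $i'$ is at most $\lfloor k/p\rfloor$.
\end{enumerate}
\end{enumerate}
\end{theorem}

For example, $k(2.7)=4$, $k(2.81)=7$ and $k(3.4)=5$, whereas $k(\pi)=122\,925\,461$ (see Remark \ref{rem:examples}). The theorem is purely asymptotic. The margin $\lambda_k-2$ is always below $0.01$, so our proof needs $n$ to be enormous.

The proof occupies Section \ref{sect:proof} and has three main parts. First we show that the $k$-th wave emerges from the noise, although the noise itself becomes nonlinear on small scales. The point is that small-scale oscillations can at most double in each step, while $\lambda_k>2$. The bootstrap used here is in the spirit of the nonlinear instability arguments of Guo and Strauss \cite{GS} and Grenier \cite{G}. Secondly, we follow the wave until it has collapsed into groups, using a two-sided bound on the density which reproduces itself. This is done in the continuous agent model of \cite{BHT}. Thirdly, we show that the remaining agents can never break up the ring of groups, however they move. Trapping arguments for a few large groups on the line appear in \cite{WH} and \cite{W}.

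In Section \ref{sect:exact} we turn to perimeters just above $2$, where rings occur for a different reason. If $n$ is odd, $2<p\le2n/(n-1)$ and everybody initially sees everybody, then the dynamics amount to repeatedly squaring a monotone map. For random opinions, in the limit $p\downarrow2$, the number of final clusters is distributed as the absolute value of an $n$-step simple random walk. Section \ref{sect:open} lists some questions that we leave open.

\section{Proof of Theorem \ref{thm:ring}}\label{sect:proof}

We begin with the arithmetic.

\begin{proposition}\label{prop:arith}
Part (i) of Theorem \ref{thm:ring} holds. If $p\in\mathcal{P}$ is resonant, $k=k(p)$ and $r=k/p$, then $r=J/2-\epsilon$ for an odd integer $J\ge3$, and
\begin{equation}\label{eq:params}
0<\epsilon<\frac{1}{2\pi^2r},\qquad\epsilon<0.035,\qquad J<k<3J,\qquad2<\lambda_k<2.01 .
\end{equation}
\end{proposition}

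\begin{proof}
Let $r=m/p$. By the half-angle formulas, $\lambda_m>2$ if and only if $\tan\pi r$ is finite and exceeds $2\pi r$. Equivalently,
\begin{equation}\label{eq:dioph}
r=\frac J2-\epsilon,\qquad J\text{ odd},\qquad0<\epsilon<\frac12,\qquad\tan\pi\epsilon<\frac1{2\pi r}.
\end{equation}
The case $J=1$ means $2m<p<p_*m$, which is impossible for $p\in\mathcal{P}$. Hence $r>1$, and $\epsilon<1/(2\pi^2r)$ gives successively $\epsilon<0.051$, $r>1.449$ and $\epsilon<0.035$. The rest of (\ref{eq:params}), and $k\ge4$, follow from $k=pr$ and $\lambda_m\le1+(1+\omega_m^{-2})^{1/2}$.

The last inequality also shows that, near a perimeter at which some $\lambda_m$ exceeds $2$, only finitely many $m$ compete for the supremum. This gives openness and local constancy. Distinct $\lambda_m$ are distinct analytic functions of $p$, so ties occur for only countably many $p$. At $p=3$ every $\lambda_m$ is less than $2$, so $k(p)\to\infty$ as $p\to3$.

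It remains to solve (\ref{eq:dioph}) for almost every $p\in\mathcal{P}$. Let $2/p$ have partial quotients $a_i$ and convergents $J_i/m_i$. By ergodicity of the Gauss map, for almost every $p$ there are four consecutive partial quotients equal to $5$. So there is an odd $i$ with $a_{i+1}=a_{i+2}=a_{i+3}=5$. As $J_{i+2}=5J_{i+1}+J_i$ and consecutive numerators are coprime, one of $J_i,J_{i+2}$ is odd. Call the corresponding convergent $J/m$. Its index is odd, so $\epsilon=J/2-m/p$ lies in $(0,\frac1{10m})$. Therefore $\tan\pi\epsilon\le4\epsilon<0.4/m<p/(2\pi m)$.
\end{proof}

From now on $p\in\mathcal{P}$ is resonant and $\lambda=\lambda_k$. We rescale so that the perimeter is $k$ and the confidence bound is $r=J/2-\epsilon\ge1.465$. Then $\delta=1/(18r)<0.038$, and the dominant wave has length $1$. We lift configurations periodically to $\R$ and give each agent mass $k/n$. Unless marked otherwise, $\|\cdot\|$ is the supremum norm.

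A \emph{profile} is a non-decreasing, right-continuous $F:\R\to\R$ such that $f(x)=F(x)-x$ has period $k$. A configuration is described by a profile whose jumps are the masses of the agents. Let $D(x)$ be the $dF$-measure of $[x-r,x+r]$, which will always be positive below. Let $T(x)=x+\Delta(x)$ be the mean of $dF$ on this interval. The map $T$ is non-decreasing, and integration by parts gives $\Delta=N/D$, where
\begin{equation}\label{eq:ND}
\begin{split}
N(x)&=r\big(f(x+r)+f((x-r)^-)\big)-\int_{x-r}^{x+r}f,\\
D(x)&=2r+f(x+r)-f((x-r)^-).
\end{split}
\end{equation}
The \emph{update} of $F$ is the profile $F^+(y)=\sup\{F(x):T(x)\le y\}$. The measure $dF^+$ is the image of $dF$ under $T$, so for configurations this is the rule (\ref{eq:update}). We write $F_t$ for the $t$-th update of $F_0$. Note that
\begin{equation}\label{eq:order}
T(x)\le y\ \Rightarrow\ F(x)\le F^+(y),\qquad\qquad T(x)>y\ \Rightarrow\ F(x)\ge F^+(y).
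\end{equation}
Call $F$ \emph{smooth} if it has a continuous positive derivative $\rho$. Then $F^+$ is smooth as well, $F^+\circ T=F$, and differentiation gives (compare \cite[Lemma 2.26]{W})
\begin{equation}\label{eq:deriv}
\rho^+(T(x))=\frac{\rho(x)}{T'(x)},\qquad T'(x)=\frac{(r-\Delta(x))\rho(x+r)+(r+\Delta(x))\rho(x-r)}{D(x)}.
\end{equation}

The first step is to extract the dominant wave from the noise. Let $\Pi$ be the Fourier projection of $k$-periodic functions onto the span of $\cos2\pi x$ and $\sin2\pi x$.

\begin{proposition}\label{prop:linear}
Let $F_0$ and $b_0>0$ depend on $n$. Suppose that $b_0\to0$ and $f_0/b_0\to\beta$ uniformly, where $\beta$ is continuous and $\Pi\beta=\sin2\pi x$. Put $b_t=b_0\lambda^t$. Then there are $b_*,C>0$ such that, if $b\in(0,b_*]$ is fixed and $t=t(n)$ is the last time with $b_t\le b$, then
\[
\|f_t-b_t\sin2\pi x\|\le Cb_t^2\qquad\text{for all large }n.
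\]
\end{proposition}

\begin{proof}
On bounded Borel functions of period $k$, define
\[
L_0f(x)=f(x)-\tfrac12f(x+r)-\tfrac12f(x-r),\qquad Lf(x)=L_0f(x)+\frac1{2r}\int_{x-r}^{x+r}f.
\]
The multiplier of $L$ on $e^{2\pi imx/k}$ is $\lambda_m$, where $\lambda_0=1$, and that of $L_0$ is $1-\cos\omega_m$. Choose $\lambda'\in[2,\lambda)$ with $|\lambda_m|\le\lambda'$ for $m\ne\pm k$. The operator $L^t-L_0^t-\lambda^t\Pi$ is a convolution whose multipliers are $O(t\lambda'^t/(1+|m|))$. By Parseval's identity its kernel has $L^2$-norm $O(t\lambda'^t)$. Since $\|L_0\|\le2$, it follows that $\lambda^{-t}L^t\to\Pi$ in operator norm. In particular $\|L^t\|\le A_0\lambda^t$ for some constant $A_0$.

Now consider one update of a profile with $0<a=\|f\|\le1/8$. By (\ref{eq:ND}), $|\Delta|\le4a$ and $|\Delta-N/(2r)|\le4a^2$. Given $y$, let $x$ be the endpoint of the half-line $\{T\le y\}$, so that $|x-y|\le4a$. If $x'<x<x''$, then (\ref{eq:order}) gives
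\[
F(x')-T(x'')\le f^+(y)\le F(x'')-T(x').
\]
Taking $x'$ and $x''$ close to $x$, we see that $f^+(y)$ is bounded above and below, up to $O(a^2)$, by expressions of the form
\[
f(y_0)-\tfrac12f(y_1+r)-\tfrac12f(y_2-r)+\frac1{2r}\int_{y-r}^{y+r}f,\qquad|y_i-y|\le5a.
\]
In terms of the oscillation $\Omega(h)=\sup_{|x-y|\le h}|f(x)-f(y)|$, this implies
\begin{align}
\|f^+-Lf\|&\le2\,\Omega(5a)+O(a^2),\label{eq:one}\\
\Omega^+(h)&\le2\,\Omega(h+10a)+O(a(h+a)).\label{eq:two}
\end{align}

Put $a_t=\|f_t\|$ and $A=A_0(\|\beta\|+1)+1$. Suppose that $Ab_t\le1/8$ and that $a_s\le Ab_s$ for all $s\le t$. Since $\lambda>2$, we have $\sum_{u<s}a_u\le Ab_s$ and $\sum_{u<s}2^{s-u}b_u=O(b_s)$. Iterating (\ref{eq:two}) therefore gives
\[
\Omega_s(5a_s)\le2^s\,\Omega_0(15Ab_s)+O(b_s^2)\qquad(s\le t).
\]
We insert this and (\ref{eq:one}) into the identity $f_{t+1}-L^{t+1}f_0=\sum_{s\le t}L^{t-s}(f_{s+1}-Lf_s)$ and obtain
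\begin{equation}\label{eq:duhamel}
\|f_{t+1}-L^{t+1}f_0\|\le\gamma_nb_{t+1}+C_1b_{t+1}^2,\qquad\gamma_n=A_0\sum_{s\ge0}\Big(\frac2\lambda\Big)^{s+1}\frac{\Omega_0(15Ab_s)}{b_0},
\end{equation}
where $C_1$ depends only on $p$ and $A$. The quotients $\Omega_0(15Ab_s)/b_0$ are uniformly bounded for large $n$. For fixed $s$ they tend to $0$, because $\beta$ is continuous. Hence $\gamma_n\to0$.

Choose $b_*$ with $Ab_*\le1/8$ and $C_1\lambda b_*\le1/2$. For large $n$ and $b_t\le b_*$, (\ref{eq:duhamel}) yields $a_{t+1}\le Ab_{t+1}$. By induction, (\ref{eq:duhamel}) holds as long as $b_t\le b_*$. Finally, at $t=t(n)$ we have $b_t>b/\lambda$ and $L^tf_0/b_t\to\Pi\beta$. The proposition follows with $C=C_1+1$.
\end{proof}

The second step is to follow a pure wave through the nonlinear regime. Call a smooth profile \emph{symmetric} if $f$ is odd and has period $1$. Updates preserve this property. For a symmetric profile put
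\[
G(y)=F(y+\tfrac12)-\tfrac12=y-f(\tfrac12-y)=\tfrac12-F(\tfrac12-y),
\]
and let $\kappa$ be the averaging operator
\[
\kappa g(x)=\frac rJ\big(g(x-\epsilon)+g(x+\epsilon)\big)+\frac1J\int_{-\epsilon}^{\epsilon}g(x+s)\,ds.
\]
Since $r=J/2-\epsilon$ with $J$ odd, (\ref{eq:ND}) becomes
\begin{equation}\label{eq:sym}
\Delta(x)=\frac JD\big(\kappa G(x)-x\big)=-\frac JD\,\kappa f(\tfrac12-x),\qquad D=J-\mu,\qquad\mu=G(x+\epsilon)-G(x-\epsilon).
\end{equation}
As $D\le J$, it follows that
\begin{equation}\label{eq:inward}
\kappa G(x)\le x\quad\Rightarrow\quad T(x)\le\kappa G(x)\le G(x+\epsilon).
\end{equation}
We say that a symmetric profile has \emph{amplitude} $B>0$ if, for all $x$,
\begin{equation}\label{eq:amp}
B\cos2\pi F(x)-\frac{B^2}6\ \le\ \log\rho(x)\ \le\ B\cos2\pi x+\frac{B^2}6 .
\end{equation}
It matters that the lower bound involves $F(x)$ and the upper bound $x$: the motion of the agents will then help in both. The model case is the Poisson kernel, familiar from the theory of coupled oscillators \cite{OA}. It is given by $\tan\pi F(x)=e^B\tan\pi x$, so that
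\begin{equation}\label{eq:poisson}
\rho(x)=\frac1{e^{-B}\cos^2\pi x+e^B\sin^2\pi x}=e^B\cos^2\pi F(x)+e^{-B}\sin^2\pi F(x).
\end{equation}
This profile has amplitude $B$, by the weighted AM-GM inequality.

If (\ref{eq:amp}) holds, then integration gives, for $y\ge0$,
\begin{equation}\label{eq:Phi}
\max\{F^{-1}(y),\,G(y)\}\le\Phi(y):=\int_0^y\exp\Big(\frac{B^2}6-B\cos2\pi s\Big)\,ds.
\end{equation}
The function $\Phi$ is convex on $[0,\frac12]$. From $\cos2\pi s\ge1-4s$ on $[0,\frac14]$ and $\sinh z\le ze^{z^2/6}$ for $z\ge0$, we get
\begin{equation}\label{eq:quarter}
\Phi(\tfrac14)\le e^{B^2/6}\,\frac{1-e^{-B}}{4B}\le\frac14\exp\Big(-\frac B2+\frac{5B^2}{24}\Big).
\end{equation}

\begin{proposition}\label{prop:grow}
If $F$ has amplitude $B\le3/4$, then $F^+$ has amplitude $\lambda B$.
\end{proposition}

\begin{proof}
Put $E=B^2/6$ and $S=B+E\le9B/8$. Then $|\log\rho|\le S$ and
\[
e^S\le2.326,\qquad e^S-1\le1.8B,\qquad e^{2S}-1\le5.9B,\qquad e^S-1-S\le0.9B^2 .
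\]
In particular $\mu\le2\epsilon e^S\le0.163$ and $J/D\le1.06$. Put $\phi=2\pi\epsilon\le0.22$ and $\sigma=\sin\phi/(2\pi r)$. We shall use that $\epsilon/r\le0.024$ and
\[
\lambda-1=\cos\phi+\sigma,\qquad\frac1{2r}\int_{-\epsilon}^\epsilon\cos2\pi(y+s)\,ds=\sigma\cos2\pi y.
\]

We first find the direction of motion. By (\ref{eq:quarter}) and convexity, $\Phi(y)\le y$ on $[0,\frac14]$. So (\ref{eq:Phi}) gives $f\ge0$ on $[0,\frac12]$, and hence $\kappa f\ge0$ on $[\epsilon,\frac12-\epsilon]$. On $[-2\epsilon,2\epsilon]$ we have $|F|\le0.163<\frac16$, so $\rho\ge1$ there by (\ref{eq:amp}). Likewise $\rho\le1$ within $2\epsilon$ of $\frac12$. As $\kappa f$ vanishes at $0$ and $\frac12$, it is therefore non-negative on all of $[0,\frac12]$.

By symmetry it suffices to consider $x\in[0,\frac12]$, and there (\ref{eq:sym}) and (\ref{eq:inward}) give
\begin{equation}\label{eq:chain}
0\le T(x)\le\kappa G(x)\le x\le F(x)\le\tfrac12 .
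\end{equation}
Also $f(x)\le\min\{(e^S-1)x,\,(1-e^{-S})(\frac12-x)\}\le\frac12\tanh\frac S2\le\frac S4$, so $|\Delta|\le0.3B$.

We claim that
\begin{equation}\label{eq:claim}
-(\lambda-1)B\cos2\pi T(x)-E-0.3B^2\ \le\ \log T'(x)\ \le\ -(\lambda-1)B\cos2\pi x+E+0.3B^2 .
\end{equation}
Given this, (\ref{eq:deriv}), (\ref{eq:amp}) and (\ref{eq:chain}) show that
\[
\lambda B\cos2\pi F(x)-2E-0.3B^2\le\log\rho^+(T(x))\le\lambda B\cos2\pi T(x)+2E+0.3B^2 .
\]
This proves the proposition, since $F(x)=F^+(T(x))$ and $2E+0.3B^2<(\lambda B)^2/6$.

To prove (\ref{eq:claim}), write (\ref{eq:deriv}) as $T'(x)=Q/(1-z)$, where
\[
Q=w_-G'(x-\epsilon)+w_+G'(x+\epsilon),\qquad w_\pm=\frac12\Big(1\pm\frac\Delta r\Big),\qquad z=\frac1{2r}\int_{-\epsilon}^\epsilon\big(G'(x+s)-1\big)\,ds.
\]
Here $|z|\le0.044B$, so $z\le-\log(1-z)\le z+0.002B^2$. In terms of $G$, (\ref{eq:amp}) reads
\[
-B\cos2\pi G(y)-E\le\log G'(y)\le-B\cos2\pi y+E.
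\]

For the upper bound, note that $w_+\le w_-$ and $\sin2\pi x\ge0$. Hence
\[
\log Q\le E-B\cos\phi\cos2\pi x+\log\cosh(B\sin\phi)\le E-B\cos\phi\cos2\pi x+0.025B^2 .
\]
Since $G'-1\le\log G'+0.9B^2$, we also have $z\le-\sigma B\cos2\pi x+0.026B^2$. The upper bound in (\ref{eq:claim}) follows.

For the lower bound, let $v=\frac12(G(x-\epsilon)+G(x+\epsilon))$. Then $v\in[0,\frac12]$ and $G(x\pm\epsilon)=v\pm\mu/2$. By concavity of the logarithm,
\[
\log Q\ge-E-B\Big(\cos2\pi v\cos\pi\mu-\frac\Delta r\sin2\pi v\sin\pi\mu\Big).
\]
We have
\[
|\cos\pi\mu-\cos\phi|\le\tfrac12|\pi^2\mu^2-\phi^2|\le\tfrac12\phi^2(e^{2S}-1)\le0.143B,\qquad\frac{|\Delta|\,\pi\mu}r\le0.105B.
\]
Thus $\log Q\ge-E-B\cos\phi\cos2\pi v-0.248B^2$. Next, $|G'-1|\le1.8B$ implies
\[
|G(x+s)-v-s|\le1.8B\epsilon\le0.063B\qquad(|s|\le\epsilon).
\]
This has two consequences. First, since $G'-1\ge\log G'$,
\[
z\ge-\sigma B\cos2\pi v-0.024\big(\tfrac16+2\pi\cdot0.063\big)B^2\ge-\sigma B\cos2\pi v-0.014B^2 .
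\]
Secondly, $T(x)\le\kappa G(x)\le v+\frac{2\epsilon}J\cdot0.063B\le v+0.0015B$, so that
\[
(\lambda-1)B\cos2\pi v\le(\lambda-1)B\cos2\pi T(x)+0.01B^2 .
\]
As $0.248+0.014+0.01<0.3$, the lower bound in (\ref{eq:claim}) follows.
\end{proof}

Once the amplitude passes $3/4$, monotonicity is enough to complete the collapse.

\begin{proposition}\label{prop:collapse}
Let $F_0$ have amplitude $B\in[0.75,\,1.51]$ and put $\tau=\lceil10/\epsilon\rceil$. Then
\[
F_{2\tau+1}(2\epsilon)\ge\tfrac12-0.53\,\epsilon.
\]
\end{proposition}

\begin{proof}
The exponents in (\ref{eq:Phi}) and (\ref{eq:quarter}) are convex in $B$, so the following bounds need only be checked at $B=0.75$ and $B=1.51$:
\[
\Phi(\epsilon)\le0.53\epsilon,\qquad\Phi(3\epsilon)\le1.84\epsilon,\qquad\Phi(\tfrac14)\le0.195,\qquad\Phi'\le1.8\ \text{ on }[\tfrac14,\,0.27].
\]
For the first two we use $\cos2\pi\epsilon\ge0.975$ and $\cos6\pi\epsilon\ge0.78$. The last two give $0.27-\Phi(0.27)\ge0.039$. By concavity, $y-\Phi(y)\ge1.05\epsilon$ on $[3\epsilon,\,0.27]$.

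Now apply (\ref{eq:Phi}) to $F_0^{-1}(x+1.05\epsilon)$ if $2\epsilon\le x\le\frac14-\frac\epsilon2$, and to $G_0(\frac12-x)$ if $\frac14-\frac\epsilon2\le x\le\frac12-3\epsilon$. We find that, at $t=0$,
\begin{equation}\label{eq:I}
f_t\ge1.05\epsilon\quad\text{on}\quad I=[2\epsilon,\,\tfrac12-3\epsilon].
\end{equation}
The interval $I$ is invariant under $x\mapsto\frac12-\epsilon-x$. So if (\ref{eq:I}) holds at time $t$, then $G_t(x+\epsilon)\le x-\epsilon/20$ for $x\in I$. By (\ref{eq:inward}), $T_t(x)\le x-\epsilon/20$ on $I$. In particular $F_{t+1}\ge F_t$ on $I$, so (\ref{eq:I}) holds at all times.

It follows that a point which is at most $\frac12-3\epsilon$ at some time is at most $2\epsilon$ from $\tau$ steps later onwards. Hence
\[
F_t(2\epsilon)\ge3\epsilon\quad(t\ge0),\qquad\qquad F_\tau(2\epsilon)\ge F_0(\tfrac12-3\epsilon)\ge\tfrac12-2\epsilon\ge0.43 .
\]
We have $\kappa G_t(\frac12-\epsilon)=\frac12-\kappa F_t(\epsilon)\le\frac12-0.48F_t(2\epsilon)$. So (\ref{eq:inward}) gives $T_t(\frac12-\epsilon)\le\frac12-\epsilon$ for all $t$, and $T_\tau(\frac12-\epsilon)\le\frac12-3\epsilon$. The point which starts at $\frac12-\epsilon$ is therefore at most $2\epsilon$ at time $2\tau+1$. Thus $F_{2\tau+1}(2\epsilon)\ge F_0(\frac12-\epsilon)\ge\frac12-\Phi(\epsilon)$.
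\end{proof}

To transfer this to the random system we need the update to be continuous at smooth profiles. For the line this is \cite[Proposition 4]{BHT}. Here it is essential that the Lipschitz constant near the uniform profile be less than $\lambda^2$.

\begin{proposition}\label{prop:lip}
Let $\tilde F$ be smooth with $M^{-1}\le\tilde\rho\le M$, and let $F$ be any profile with $\eta=\|F-\tilde F\|\le1/(10M)$. Then $M^{-3}\le\tilde\rho^+\le M^3$ and $\|F^+-\tilde F^+\|\le\frac72M^6\eta$.
\end{proposition}

\begin{proof}
By (\ref{eq:deriv}), $M^{-2}\le\tilde T'\le M^2$, which gives the first assertion. We have $|\tilde N|\le r^2(M-M^{-1})/2$ and $\tilde D\ge2r/M$, so $|\tilde\Delta|\le r(M^2-1)/4$. By (\ref{eq:ND}), $|N-\tilde N|\le4r\eta$ and $|D-\tilde D|\le2\eta$, whence $D\ge1.8r/M$. Therefore
\[
|T-\tilde T|=\frac{|N-\tilde N-\tilde\Delta(D-\tilde D)|}{D}\le2.25M^3\eta=:d.
\]
By (\ref{eq:order}), $\tilde F^+(y-d)-\eta\le F^+(y)\le\tilde F^+(y+d)+\eta$. Hence $\|F^+-\tilde F^+\|\le\eta+M^3d$.
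\end{proof}

The third step concerns a finite configuration and all later times. Give the lifted agents, in order, consecutive intervals of \emph{labels} of length $k/n$, which they keep for ever. Let $q_t(u)$ be the position at time $t$ of the agent holding the label $u\in\R$. Then $q_t$ is non-decreasing, $q_t(u+k)=q_t(u)+k$, and $q_{t+1}(u)$ is the mean of $q_t$ over the labels that $u$ sees. For $i\in\Z$ define the \emph{core}
\[
C_i=\{u:|u-i|<(1-\delta)/2\},
\]
and let $Y_t(i)$ be the mean of $q_t$ over $C_i$. Put $j=(J-1)/2=\lfloor r\rfloor\ge1$.

\begin{proposition}\label{prop:trap}
Suppose that $|q_0(u)-i|\le3\epsilon$ and $|Y_0(i)-i|\le\delta$ for all $i$ and all $u\in C_i$. Then, for all $t\ge0$,
\begin{equation}\label{eq:locked}
|q_t(u')-q_t(u)-\ell|\le0.45\qquad(u\in C_i,\ u'\in C_{i+\ell},\ 0\le\ell\le j+1).
\end{equation}
For $t\ge1$, each set $q_t(C_i)$ has diameter at most $2\delta$.
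\end{proposition}

\begin{proof}
At $t=0$, (\ref{eq:locked}) holds because $6\epsilon<0.45$. Suppose it holds up to time $t$. Since $j+0.45<r<j+0.55$, a label $u\in C_i$ then sees the cores $C_{i-j},\dots,C_{i+j}$, the $J-1$ intervals of length $\delta$ between them, and parts of the two adjacent intervals of length $\delta$. It sees nothing else.

None of the following operations lowers the mean of what $u$ sees: discard the left-hand part; move the mass of each inner interval to the mean of the core on its right; replace the right-hand part by mass $\delta$ at $q_t(u)+r$. The total mass is then $J$, so
\[
q_{t+1}(u)\le\frac1J\sum_{|l|\le j}Y_t(i+l)+\frac\delta J\big(q_t(u)+r-Y_t(i-j)\big)\le\frac1J\sum_{|l|\le j}Y_t(i+l)+\delta.
\]
The lower bound is symmetric. Let $y_t(i)=Y_t(i)-i$, a function on $\Z/k\Z$, and let $P$ be the operator which averages over $i-j,\dots,i+j$. We have shown that
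\begin{equation}\label{eq:noisy}
|q_{t+1}(u)-i-Py_t(i)|\le\delta\qquad(u\in C_i).
\end{equation}
This gives the bound on the diameter. The same argument applies at all earlier times, so $y_{s+1}=Py_s+\xi_{s+1}$ for $s\le t$, with $\|\xi_{s+1}\|\le\delta$. Putting $\xi_0=y_0$, we get $Py_t=\sum_{s=0}^tP^{s+1}\xi_{t-s}$.

The matrix $P$ is symmetric. Let $\nu$ be its $\ell^2$-norm on vectors of sum zero. For $0\le\ell\le j+1$, the difference $\chi$ between rows $i+\ell$ and $i$ of $P$ has sum zero. As $J<k$, it has at most $2\ell\le J+1$ non-zero entries, each equal to $\pm1/J$. By the Cauchy-Schwarz inequality and $k\le3J-1$,
\begin{equation}\label{eq:Gamma}
|Py_t(i+\ell)-Py_t(i)|\le\sum_{s\ge0}\|P^s\chi\|_2\,\delta\sqrt k\le\frac{\sqrt{k(J+1)}}{J(1-\nu)}\,\delta\le\frac{1.886}{1-\nu}\,\delta .
\end{equation}

The eigenvalues that determine $\nu$ are $\sin\theta/(J\sin(\theta/J))$, where $\theta=\pi Jl/k$ and $1\le l\le k/2$. Note that $\theta>\pi/3$. If $\theta\ge3\pi/2$, the denominator is at least $3$. Otherwise it is at least $3\sin(\theta/3)$, and the eigenvalue has modulus at most $|1+2\cos(2\theta/3)|/3$. Hence $\nu\le(1+2\cos\frac{2\pi}9)/3<0.845$. If $J=3$, then $k\le8$ and $\nu\le(1+\sqrt2)/3<0.805$.

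By (\ref{eq:noisy}) and (\ref{eq:Gamma}), the left side of (\ref{eq:locked}) at time $t+1$ is at most $(2+1.886/(1-\nu))\delta$. For $J=3$ this is at most $11.7\cdot0.038<0.45$. For $J\ge5$ we have $\delta<0.023$, and it is at most $14.2\cdot0.023<0.45$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ring}]
It remains to prove (ii). Let $F_0$ be the profile of the random configuration, with $F_0(0)=0$. By Donsker's theorem and Skorokhod's representation theorem, we may couple the different $n$ so that, almost surely, $\sqrt n\,f_0$ converges uniformly to a multiple of a Brownian bridge, extended with period $k$. Almost surely the image of this limit under $\Pi$ is non-zero. Fix such an outcome. It suffices to prove that the conclusions hold for all large $n$. After a translation, Proposition \ref{prop:linear} applies with $b_0$ a constant multiple of $n^{-1/2}$.

Let $b>0$ be a small constant. Let $t_0$ be the last time with $b_t\le b$, and put $B=2\pi b_{t_0}$. Let $\tilde F_0$ be the profile (\ref{eq:poisson}), for which $\tilde f_0=b_{t_0}\sin2\pi x+O(B^2)$. For large $n$ we then have $\|F_{t_0}-\tilde F_0\|=O(B^2)$. Here and below, implied constants are independent of $b$ and $n$.

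Let $s$ be the least integer with $\lambda^sB>3/4$. By Proposition \ref{prop:grow}, $\tilde F_l$ has amplitude $\lambda^lB$ for $l\le s$, and $\lambda^sB\le1.51$. Put $s'=s+2\tau+1$. By Proposition \ref{prop:collapse},
\begin{equation}\label{eq:final}
\tilde F_{s'}(2\epsilon)\ge\tfrac12-0.53\epsilon.
\end{equation}
We apply Proposition \ref{prop:lip} at each of these $s'$ steps. For $l<s$ we may take $M=\exp(\frac98\lambda^lB)$, and the product of these values is $O(1)$. In the last $2\tau+1$ steps, and at time $s'$, $M$ is bounded in terms of $p$. Since $B\le1.51\cdot2^{-s}$,
\[
\|F_{t_0+l}-\tilde F_l\|=O\big((7/2)^sB^2\big)=O\big((7/8)^s\big)\qquad(0\le l\le s').
\]
As $b\to0$ we have $s\to\infty$, so for small $b$ the hypothesis of Proposition \ref{prop:lip} is met at every step.

Put $t_1=t_0+s'$, and assign labels so that $q(u)=\inf\{x:F_{t_1}(x)\ge u\}$ gives the positions at time $t_1$. Since $\tilde\rho_{s'}$ is bounded below in terms of $p$, we may fix $b$ so small that $\|q-\tilde F_{s'}^{-1}\|\le\epsilon$ for all large $n$. By (\ref{eq:params}), $\delta>2\pi^2\epsilon/18>1.06\epsilon$. So (\ref{eq:final}) and symmetry show that $\tilde F_{s'}^{-1}$ maps $C_i$ into $[i-2\epsilon,i+2\epsilon]$, with mean $i$. The hypotheses of Proposition \ref{prop:trap} therefore hold at time $t_1$. Moreover
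\[
t_1+1=\frac{\log n}{2\log\lambda}+O_b(1)\le\tfrac12\log_2n\qquad\text{for large }n.
\]

Let $V_i$ consist of the agents holding a label in $C_i$. These sets are disjoint once $k/n<\delta$, and each has at least $(1-\delta)n/k$ members. Proposition \ref{prop:trap} gives (a), (b) and (c) at all times after $t_1$. Its inequalities pass to the limit configuration, which exists by \cite[Theorem 1.2]{HMW}. Consecutive groups are at most $1.45<r$ apart, so all these configurations are rings. The earlier configurations are rings too, since a gap longer than $r$ never closes.
\end{proof}

\begin{rem}\label{rem:examples}
The bound $\lambda_m\le1+(1+\omega_m^{-2})^{1/2}$ reduces the determination of $k(p)$ to a finite computation as soon as one $\lambda_m>2$ has been found. This gives the values quoted for $p=2.7$, $2.81$ and $3.4$. For $p=\pi$, put $c_m=\tan(m)/m$. Then
\[
\lambda_m-2=\frac{c_m-2}{1+c_m^2m^2}<\frac1{8m^2}.
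\]
According to the tables \cite{OEIS}, the least $m$ with $c_m>2$ is $m_1=122\,925\,461$, for which $c_m=2.659\ldots$, and the next one exceeds $4m_1$. Since $\lambda_{m_1}-2>0.09/m_1^2$, the perimeter $\pi$ is resonant and $k(\pi)=m_1$.
\end{rem}

\section{An exact solution for perimeters close to two}\label{sect:exact}

In this section we suppose that everybody sees everybody. On the line this produces consensus in one step, but on the circle different agents cut the circle open at different places. Hotz and Huckemann \cite{HH} observed, in their study of intrinsic means, that the resulting averages lie on a regular $n$-gon. We show that the whole trajectory can be written down.

Suppose that no two opinions are equal or antipodal. Call an agent \emph{balanced} if exactly half of the others lie in the half-circle anti-clockwise from him.

\begin{theorem}\label{thm:exact}
Let $n\ge3$ be odd and let $2<p\le2n/(n-1)$.
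\begin{enumerate}[(i)]
\item Suppose that the initial opinions are distinct and all agents see one another. Then the configuration is frozen at time $\lceil\log_2n\rceil+1$, and each final cluster contains exactly one of the initially balanced agents. The final configuration is a ring unless it is a consensus.
\item For independent uniform initial opinions, the law of the number of final clusters is within total variation distance $\binom n2(p-2)/p$ of the law of $|W_n|$, where $W$ is a simple random walk started at $0$.
\end{enumerate}
\end{theorem}

In particular, let $n\to\infty$ through odd values with $p-2=o(n^{-2})$. Then the ring survives with probability tending to $1$, and the number of clusters divided by $\sqrt n$ converges in law to the absolute value of a standard normal variable.

\begin{proof}
Rescale the perimeter to $1$ and put $h=(n-1)/2$. The confidence bound then lies in $[h/n,\frac12)$. Lift the agents to $\Z$ in order, so that $x(i+n)=x(i)+1$. If everybody sees everybody, then the lifted agent $i$ sees $n$ consecutive agents, say those $i'$ with $|i'-g(i)|\le h$. The map $g$ is non-decreasing and satisfies $g(i+n)=g(i)+n$. Shifting a window of $n$ agents by one place adds $1/n$ to its mean, so
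\[
x^+(i)=c+\frac{g(i)}n,\qquad c=\frac1n\sum_{|l|\le h}x(l).
\]
The new opinions lie on a regular $n$-gon, so again everybody sees everybody. After the update, $i$ sees $i'$ if and only if $|g(i)-g(i')|\le h$. This says that before the update $i'$ saw $g(i)$. Equivalently $g(i)$ saw $i'$, that is, $|i'-g(g(i))|\le h$. Hence
\[
g^+=g\circ g.
\]
The number $2(g(i)-i)$ counts the neighbours of $i$ with larger index minus those with smaller index. It therefore sums to zero over a period, which shows that $c$ is unchanged by the update. Writing $g$ for the initial map, we conclude that
\begin{equation}\label{eq:exact}
x_{t+1}(i)=c+\frac{g^{2^t}(i)}n\qquad(t\ge0).
\end{equation}

The fixed points of $g$ are the balanced agents. There is at least one, since $g(i)-i$ is periodic, sums to zero and decreases by at most $1$ at each step. Every orbit of $g$ is monotone and confined between consecutive fixed points, so it reaches a fixed point within $n$ steps. By (\ref{eq:exact}), the configuration is frozen at time $\lceil\log_2n\rceil+1$, with one cluster for each balanced agent. If it is not a ring, then an agent at the end of the long gap sees all the others on one side. As he does not move, they all agree with him. This proves (i).

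In (ii), the probability that some pair does not see each other is at most $\binom n2(p-2)/p$. So it suffices to show that the number $K$ of balanced agents has the law of $|W_n|$. Condition on the $n$ diameters through the agents. All $2^n$ choices of endpoints are then equally likely.

Let $Z(x)$ be the number of agents in $(x,x+\frac12)$, minus $n/2$. As $x$ goes round the circle, $Z$ performs a walk of $2n$ steps on $\Z+\frac12$. It steps down at each agent and up at each antipode, and $Z(x+\frac12)=-Z(x)$ between steps. The balanced agents are the steps from $\frac12$ to $-\frac12$. So $Z$ crosses $0$ upwards $K$ times, and $K$ is odd, being the number of crossings in half a turn.

We count the choices with $K=l$ together with a marked upward crossing. The mark has $2n$ possible positions. The next $n$ steps determine the choice. They form an arbitrary path which starts at $\frac12$, crosses $0$ exactly $l$ times and ends with a crossing. Cut this path after each crossing and reflect every second piece. This is a bijection onto the paths from $0$ which first reach $-l$ at step $n$. By the ballot theorem \cite[Chapter III]{F}, there are $\frac ln\binom n{(n-l)/2}$ of these. Hence
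\[
\mathbb{P}(K=l)=2^{-n}\cdot\frac{2n}l\cdot\frac ln\binom n{(n-l)/2}=\mathbb{P}(|W_n|=l).\qedhere
\]
\end{proof}

\section{Open Problems}\label{sect:open}

Theorem \ref{thm:ring} does not determine the limit configuration exactly. We have not shown that each group becomes a single cluster, nor where the remaining agents go. A narrow group hides inside the blind spot of a point half-way between two groups, which suggests that the limit consists of $k$ large clusters alternating with $k$ small ones.

The theorem also says nothing about the non-resonant perimeters in $\mathcal{P}$. At $p=3$ every $\lambda_m$ is less than $2$, so our bound on the small-scale noise no longer shows it to be negligible. Does the ring survive there? Outside the closure of $\mathcal{P}$ some long wave more than doubles in each step, and one expects the ring to break. We have not proved this. Between that regime and the one of Theorem \ref{thm:exact}, one would like to know how fast $p$ must tend to $2$ for the ring to survive.

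Finally, one can ask on which higher-dimensional tori random opinions remain wrapped around the torus. Our argument depends on the ordering of the agents, so this would need a new idea.

\end{document}
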